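# OPTIMAL CONSTANTS FOR ONE-DIMENSIONAL EMPIRICAL MEASURES IN KANTOROVICH TRANSPORT DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n,\nu_n$ be the empirical measures of two independent samples of size $n$ from a distribution $\mu$ on the line with finite $p$-th moment, $1\le p<\infty$. Bobkov and Ledoux bounded $[\mathbb E(W_p^p(\mu_n,\mu))]^{1/p}$ by $5p\,J_p^{1/p}(\mu)/\sqrt{n+2}$, where $J_p$ is an explicit functional. We prove that $n^{p/2}\,\mathbb E(W_p^p(\mu_n,\nu_n))$ never exceeds its own limit, which is $2^{p/2}\,\mathbb E(|Z|^p)J_p(\mu)$ with $Z$ standard normal. This identifies, for every $p$, the best two-sample constant valid for all $n$. For one sample, the best constant is found within a factor $\sqrt2$ and is equivalent to $\sqrt{2p/e}$ as $p\to\infty$. We also determine the $L^r$-norm of $W_p(\mu_n,\mu)$ up to absolute factors, by a variational formula, for all $n$, all $1\le r\le p\le\infty$ with $r$ finite, and all $\mu$ with finite $p$-th moment (bounded support if $p=\infty$).

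*Mathematics Subject Classification.* Primary 60B10, 60E15, 62G30; Secondary 41A36.

**Contents.** 1 Introduction. 2 Sharp upper-bounds for two samples. 3 Best constants for one sample. 4 Two-sided bounds for arbitrary distributions. A Beta distributions and the sphere. B Deviations of uniform order statistics.

## 1 Introduction

This paper concerns the constants that govern the approximation of a probability measure on the line by its empirical measures, at a fixed sample size.

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with common law $\mu$, distribution function $F$ and quantile function $Q=Q_\mu=F^{-1}$. Put
$$\mu_n=\frac1n\sum_{k=1}^n\delta_{X_k},\qquad \nu_n=\frac1n\sum_{k=1}^n\delta_{Y_k}.$$
When $Q$ is absolutely continuous on $(0,1)$, always in the local sense, define
$$H(t)=\sqrt{t(1-t)}\,Q'(t),\qquad J_p(\mu)=\int_0^1H(t)^p\,dt .$$
Otherwise set $J_p(\mu)=\infty$ for $p>1$. For $p=1$ the definition extends to every $\mu$ as $J_1(\mu)=\int\sqrt{F(1-F)}\,dx$.

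The central result of Bobkov and Ledoux [B-L, Theorems 5.3 and 5.9] is that the Kantorovich distance $W_p(\mu_n,\mu)$ has the standard rate $1/\sqrt n$ exactly when $J_p(\mu)$ is finite. Quantitatively,
$$\big[\mathbb E\big(W_p^p(\mu_n,\mu)\big)\big]^{1/p}\le\frac{5p}{\sqrt{n+2}}\,J_p^{1/p}(\mu), \tag{1.1}$$
and their proof yields the same bound for $W_p(\mu_n,\nu_n)$. The converse is asymptotic in $n$. Matching bounds at fixed $n$ are given there for $p=1$, and for log-concave $\mu$ with a gap of order $p$ between the two sides.

Related work on the line has mostly addressed limits. Limit laws for $p=1,2$ were found in [B-G-M], [B-G-U], and those for general $p$, under regularity conditions on the density, are surveyed in [B-G-L-R]. Beare and Kaji [B-K] characterized the convergence of the quantile process in $L^1$, and Berthet and Fort [B-F] found the exact asymptotics for Gaussian samples when $p=2$. The finite-sample estimates of [W-B], [F] apply in higher dimension and are expressed through covering numbers or moments. We do not know of an earlier determination of the optimal constant in (1.1), for one or two samples, for general $p$.

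Section 2 contains the main result. With $Z\sim N(0,1)$, set
$$\gamma_p=\sqrt2\,\big[\mathbb E(|Z|^p)\big]^{1/p}=2\Big(\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi}\Big)^{1/p}\le\sqrt{2p}.$$
We show that, for $1\le p<\infty$ and every $\mu$ with finite $p$-th moment,
$$\sup_{n\ge1}\,n^{p/2}\,\mathbb E\big(W_p^p(\mu_n,\nu_n)\big)=\lim_{n\to\infty}n^{p/2}\,\mathbb E\big(W_p^p(\mu_n,\nu_n)\big)=\gamma_p^p\,J_p(\mu). \tag{1.2}$$
The Gaussian approximation is therefore an upper-bound at every sample size, with no error term. When $Q$ is absolutely continuous, the same holds for all even convex costs.

Section 3 returns to one sample. By (1.2), the factor $5p/\sqrt{n+2}$ in (1.1) may be replaced by $\gamma_p/\sqrt n$. The constant $\gamma_p$ is within $\sqrt2$ of the best one, and the ratio tends to $1$ as $p\to\infty$. For $p=2$ we obtain a further improvement, and show that domination by the Gaussian limit is false for one sample. The exact one-sample constant for a fixed $p>1$ remains open.

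Section 4 treats all rates, standard or not. For $\mu$ with finite $p$-th moment we prove that, within factors independent of $\mu$, $n$ and $p$,
$$\big[\mathbb E\big(W_p^p(\mu_n,\mu)\big)\big]^{1/p}\asymp\inf_\lambda\Big\{W_p(\mu,\lambda)+\sqrt{\frac pn}\,J_p^{1/p}(\lambda)\Big\}. \tag{1.3}$$
A similar formula holds for the moments of order $1\le r\le p$, in particular for the mean, and for $p=\infty$. It implies a Khinchine-type inequality with no assumption on the shape of $\mu$.

The two appendices contain the facts on uniform samples behind these results. Several ingredients are classical. The kernel of Appendix A is the Bernstein–Durrmeyer kernel in one variable and Berezin's kernel [Be] on the sphere; the link between Bernstein polynomials and Bergman kernels is developed by Zelditch [Z]. Integration along random great circles is the Maurey–Pisier method [P]. The right-hand side of (1.3) is a $K$-functional of the type studied by Ditzian and Totik [D-T], and we approach its infimum with Steklov averages, as is usual in that theory.

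We write $\|\cdot\|_r$ for the $L^r$-norm of a random variable and $|\cdot|_p$ for the norm of $L^p(0,1)$. The class $\mathcal P_p$ consists of the laws with $Q\in L^p(0,1)$. The letter $\beta$ denotes a Brownian bridge, and $c,C$ are positive absolute constants. Stars indicate order statistics. We realize $X_k^*=Q(U_k^*)$ and $Y_k^*=Q(V_k^*)$ with independent uniform samples, and put $u_n(t)=U^*_{\lceil nt\rceil}$. From [B-L, Sections 2.3 and 4.1] we use
$$W_p(\mu,\lambda)=|Q_\mu-Q_\lambda|_p,\qquad W_p(\mu_n,\mu)=|Q\circ u_n-Q|_p,$$
and
$$\mathbb E\big(W_p^p(\mu_n,\mu)\big)\le\mathbb E\big(W_p^p(\mu_n,\nu_n)\big)=\frac1n\sum_{k=1}^n\mathbb E\big(|X_k^*-Y_k^*|^p\big). \tag{1.4}$$
The derivative $Q'$ is a fixed finite Borel version. The chain rule will only be applied to $Q\circ u$ with $u$ smooth, piecewise monotone and valued in a compact subset of $(0,1)$, where it is valid for absolutely continuous $Q$.

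## 2 Sharp upper-bounds for two samples

We first prove a comparison for general convex costs and deduce (1.2). We then show that the constant cannot be lowered even for the mean of $W_p$.

### 2.1 Domination by the Gaussian limit

For an even convex cost, the optimal matching of two samples pairs their order statistics [B-L, Lemma 4.1]. The left-hand side below is thus an expected optimal transport cost.

**Theorem 2.1** (Gaussian domination). *Let $Q$ be absolutely continuous, and let $\varphi:\mathbb R\to[0,\infty)$ be even and convex. For every $n\ge1$,*
$$\frac1n\sum_{k=1}^n\mathbb E\,\varphi\Big(\sqrt{\frac n2}\,(X_k^*-Y_k^*)\Big)\le\int_0^1\mathbb E\,\varphi\big(ZH(t)\big)\,dt. \tag{2.1}$$
*As $n\to\infty$, the left-hand side tends to the right-hand side, finite or not.*

**Corollary 2.2** (Optimal constant). *The identities (1.2) hold in $[0,\infty]$ for all $1\le p<\infty$ and $\mu\in\mathcal P_p$. In particular, for every $n\ge1$,*
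$$\|W_p(\mu_n,\mu)\|_p\le\|W_p(\mu_n,\nu_n)\|_p\le\frac{\gamma_p}{\sqrt n}\,J_p^{1/p}(\mu).$$

Optimality refers to constants valid for all $n$. At a given $n$ a small gain is possible: for $p=2$, Theorem 5.1 of [B-L] has $2/(n+1)$ in place of $\gamma_2^2/n=2/n$.

Our asymptotic lower bounds all come from one standard fact. By the invariance principle for uniform quantiles and Skorokhod's representation [S-W], we may assume that $\sqrt n\,(u_n(t)-t)\to\beta(t)$ uniformly, with probability one. Hence, at each point where $Q$ is differentiable,
$$\sqrt n\,\big(Q(u_n(t))-Q(t)\big)\to Q'(t)\beta(t). \tag{2.2}$$
The difference of the two empirical quantile functions, multiplied by $\sqrt n$, likewise tends to $\sqrt2\,Q'\beta$, with another bridge $\beta$.

*Proof of Theorem 2.1.* Let $\tau(s)$ and $D$ be as in Lemma A.1, and put $h(s)=Q'(\tau(s))\,\tau'(s)$. By part a) of that lemma, the left-hand side of (2.1) is the expectation of $\varphi$ at the point
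$$\sqrt{\frac n2}\,\big(Q(\tau(D))-Q(\tau(0))\big)=\int_0^1\sqrt{\frac n2}\,D\,h(vD)\,dv .$$
By part b), conditionally on $D$, each $h(vD)$ is distributed as $H(U)\cos\Theta$. Here $U$ and $\Theta$ are uniform on $(0,1)$ and $(0,2\pi)$, and $U,\Theta,D$ are independent. Jensen's inequality in $v$ therefore bounds the left-hand side of (2.1) by
$$\mathbb E\,\varphi\Big(\sqrt{\frac n2}\,D\cos\Theta\;H(U)\Big).$$

Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, the law of $D$ satisfies
$$\mathbb P\Big\{\sqrt{\frac n2}\,D>s\Big\}\le e^{-s^2/2},\qquad s\ge0 .$$
The right-hand side is the tail of the length $R$ of a standard Gaussian vector in the plane. As $\varphi(x)$ is non-decreasing in $|x|$, we may replace $\sqrt{n/2}\,D$ by $R$, taken independent of $(U,\Theta)$. Finally $R\cos\Theta$ is standard normal, which gives (2.1).

By the two-sample form of (2.2) and Fatou's lemma, the lower limit of the left-hand side is at least $\int_0^1\mathbb E\,\varphi(Q'(t)\beta(t))\,dt$. This equals the right-hand side. □

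*Proof of Corollary 2.2.* For absolutely continuous $Q$, take $\varphi(x)=|x|^p$ and use (1.4). If $p>1$ and $Q$ is not absolutely continuous, Theorem 5.6 of [B-L] states that $\sqrt n\,\mathbb E(W_p(\mu_n,\mu))$ has no bounded subsequence. All terms of (1.2) are then infinite.

For $p=1$ and arbitrary $\mu$, write
$$\mathbb E\big(W_1(\mu_n,\nu_n)\big)=\int_{-\infty}^\infty k_n(F(x))\,dx=\int_0^1k_n(t)\,dQ(t),$$
where $k_n(t)=\mathbb E|S-S'|/n$ for independent binomial variables $S,S'$ with parameters $(n,t)$. The function $k_n$ is continuous, and the inequality is already known whenever $dQ$ has a bounded density. Hence $\sqrt n\,k_n(t)\le\gamma_1\sqrt{t(1-t)}$ for all $t$. The central limit theorem gives equality in the limit, and Fatou's lemma concludes. □

### 2.2 Optimality for the mean

One might hope for a smaller constant when the $L^p$-norm of the distance is replaced by its expectation. This is not so.

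**Proposition 2.3** (Best constant for the mean). *For $1\le p<\infty$, the least $K$ such that $\mathbb E(W_p(\mu_n,\nu_n))\le KJ_p^{1/p}(\mu)/\sqrt n$ for all $n$ and $\mu$ is $\gamma_p$.*

*Proof.* Only $K\ge\gamma_p$ requires an argument. Use the variable $s=\log\frac t{1-t}$, and let $Q'(t)=(t(1-t))^{-1/2-1/p}$ for $|s|\le L$, with $Q'=0$ elsewhere. Then
$$J_p(\mu)=2L,\qquad |Q'\beta|_p^p=\int_{-L}^L|O(s)|^p\,ds,$$
where $O(s)=\beta(t)/\sqrt{t(1-t)}$ is a stationary Ornstein–Uhlenbeck process of variance one. By (2.2) for two samples and Fatou's lemma,
$$K\ge\sqrt2\;\mathbb E\Big[\Big(\frac1{2L}\int_{-L}^L|O(s)|^p\,ds\Big)^{1/p}\Big].$$
Let $L\to\infty$, and apply the ergodic theorem and Fatou's lemma again. □

## 3 Best constants for one sample

Denote by $K_p$ the least constant such that, for all $n$ and $\mu$,
$$\|W_p(\mu_n,\mu)\|_p\le\frac{K_p}{\sqrt n}\,J_p^{1/p}(\mu).$$
Theorem 3.2 of [B-L] gives $K_1\le1$, and equality is attained at $n=1$ by the symmetric Bernoulli law. We examine large $p$, and then $p=2$.

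### 3.1 Growth in $p$

The one-sample limit (2.2) suggests the value $\|Z\|_p=\gamma_p/\sqrt2$. For large $p$, however, the extreme observations account for the whole factor $\sqrt2$.

**Theorem 3.1** (Asymptotics of the best constant). *For $1\le p<\infty$,*
$$\max\Big\{\frac{\gamma_p}{\sqrt2},\ \Big(1-\frac1p\Big)p^{-2/p}\sqrt{\frac{2p}e}\Big\}\le K_p\le\gamma_p .$$
*In particular, $K_p\sim\gamma_p\sim\sqrt{2p/e}$ as $p\to\infty$.*

*Proof.* The upper-bound is Corollary 2.2. The first lower-bound follows from (2.2) and Fatou's lemma.

For the second, let $a=p/2$, $n>a$ and $Q(t)=\sqrt{\min(nt,a)}$. Then $H\le\sqrt n/2$ on $(0,a/n)$ and $H=0$ beyond, so that
$$J_p(\mu)\le\frac an\Big(\frac n4\Big)^{p/2}.$$
With probability $(1-a/n)^n$, all observations equal $\sqrt a$. In that case $Q(u_n(t))-Q(t)\ge\sqrt a\,(1-1/p)$ for $t\le a/(np^2)$. Therefore
$$K_p^p\ge\Big(1-\frac an\Big)^n\,p^{-2}\,(4a)^{p/2}\Big(1-\frac1p\Big)^p .$$
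Let $n\to\infty$. The last assertion follows from Stirling's formula. □

### 3.2 The quadratic case

For the uniform law, $\mathbb E(W_2^2(\mu_n,\mu))=1/(6n)=J_2(\mu)/n$ for all $n$ [B-L, Theorem 4.7]. Nevertheless, $1/n$ is not an admissible factor in general. The next result also lowers the factor $2/(n+1)$ of [B-L, Theorem 5.1] for every $n\ge2$.

**Theorem 3.2** (Upper-bound on $\mathbb E(W_2^2(\mu_n,\mu))$). *For all $\mu$ and $n\ge1$,*
$$\mathbb E\big(W_2^2(\mu_n,\mu)\big)\le\Big(\frac1{2n}+\frac1{n+1}\Big)J_2(\mu).$$
*For each $n\ge2$, some $\mu$ satisfies $\mathbb E(W_2^2(\mu_n,\mu))>J_2(\mu)/n$. Thus $1<K_2^2\le3/2$.*

*Proof.* Assume $J_2(\mu)<\infty$. By the Cauchy–Schwarz inequality, $(Q(v)-Q(t))^2\le(v-t)\int_t^vQ'^2$. Hence $\mathbb E(W_2^2(\mu_n,\mu))\le\int_0^1\rho\,Q'^2$, where
$$\rho(s)=\mathbb E\int_0^1\big(u_n(t)-t\big)\big(\mathbb 1_{\{s<u_n(t)\}}-\mathbb 1_{\{s<t\}}\big)\,dt .$$

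To compute $\rho$, let $G_n$ be the distribution function of the uniform sample. Then $u_n(t)>s$ if and only if $t>G_n(s)$. Also, $u_n(t)$ is uniform when $t$ is uniform, and $\mathbb E\,u_n(t)=\lceil nt\rceil/(n+1)$. Expanding the product, and writing $\theta$ for the fractional part of $ns$, we find
$$\rho(s)=\frac{\mathrm{Var}(G_n(s))}2+\int_0^s\Big(\frac{\lceil nt\rceil}{n+1}-t\Big)dt=\frac{s(1-s)}{2n}+\frac{s(1-s)}{2(n+1)}+\frac{\theta(1-\theta)}{2n(n+1)} .$$
An integer-valued variable with mean $ns$ has variance at least $\theta(1-\theta)$. Applied to the binomial law, this gives $\theta(1-\theta)\le ns(1-s)$, and the upper-bound follows.

For $n\ge2$, the continuous function $g(s)=\rho(s)-s(1-s)/n$ is non-zero at $s=1/n$. Take $Q'=1+\varepsilon g$ with $\varepsilon>0$ small. Expanding both sides around the uniform law gives
$$\mathbb E\big(W_2^2(\mu_n,\mu)\big)-\frac{J_2(\mu)}n=2\varepsilon\int_0^1g^2+O(\varepsilon^2)>0. \qquad □$$

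## 4 Two-sided bounds for arbitrary distributions

We now drop the assumption that $J_p(\mu)$ is finite. The result and its consequences are stated first, and the two inequalities are proved in the subsequent sub-sections.

### 4.1 A variational formula

For a law $\lambda$ with absolutely continuous quantile function, a Dirac mass being allowed, put
$$G_{p,r}(\lambda)=\big\|\,|Q_\lambda'\,\beta|_p\,\big\|_r .$$
Taking the infimum over all such $\lambda$, define
$$R_{p,r}(\mu,n)=\inf_\lambda\Big\{W_p(\mu,\lambda)+\frac{G_{p,r}(\lambda)}{\sqrt n}\Big\}.$$

**Theorem 4.1** (Two-sided bounds with absolute constants). *There is an absolute $c>0$ such that, for all $1\le r\le p\le\infty$ with $r<\infty$, all $\mu\in\mathcal P_p$ and all $n\ge1$,*
$$c\,R_{p,r}(\mu,n)\le\|W_p(\mu_n,\mu)\|_r\le16\,R_{p,r}(\mu,n).$$

The value of $c$ given by the proof is very small, and we have not tried to improve it. Since $G_{p,p}(\lambda)=\|Z\|_p\,J_p^{1/p}(\lambda)$, the case $r=p$ is (1.3), with $\lambda$ ranging over the same class.

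Gaussian moment comparison [L-T, Section 3.1] gives $G_{p,r}\le C\sqrt r\,G_{p,1}$. We obtain the following consequence.

**Corollary 4.2** (Khinchine-type inequality). *Under the assumptions of Theorem 4.1,*
$$\|W_p(\mu_n,\mu)\|_r\le C\sqrt r\;\mathbb E\big(W_p(\mu_n,\mu)\big).$$

In [B-L], comparisons of this kind are obtained for $r=p$: for log-concave laws with a factor of order $p$ (Section 6.3), and under a Poincaré inequality for $p\le2$ (Corollary 7.5). The order $\sqrt r$ is optimal. Indeed, for the uniform law the mean is at most $C/\sqrt n$ [B-L, Theorem 4.9], while (2.2) gives
$$\liminf_{n\to\infty}\sqrt n\,\|W_p(\mu_n,\mu)\|_r\ge\Big\|\int_0^1\beta(t)\,dt\Big\|_r\ge c\sqrt r .$$

**Remark 4.3.** Corollary 5.12 of [B-L] asserts that $\mathbb E(W_\infty(\mu_n,\mu))=O(1/\sqrt n)$ forces $Q$ to be Lipschitz. This implication is incorrect, because the weight $\sqrt{t(1-t)}$ is lost in formula (5.7) there. For $Q(t)=t^{2/3}$, the Gaussian process $t^{-1/3}\beta(t)$ is a.s. bounded, so $G_{\infty,1}(\mu)<\infty$, and Theorem 4.1 gives the standard rate. We do not use that corollary.

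### 4.2 The upper-bound

**Lemma 4.4.** *Let $Q_\lambda$ be absolutely continuous, and let $\lambda_m,\lambda_m'$ be independent empirical measures of size $m$ from $\lambda$. For $p,r$ as in Theorem 4.1,*
$$\|W_p(\lambda_m,\lambda_m')\|_r\le\pi\sqrt{2/m}\;G_{p,r}(\lambda).$$

*Proof.* Let $P_k$ project $\mathbb R^{2m+2}$ onto its first $2k$ coordinates, and put $t_k(z)=\langle P_kz,z\rangle$. For $z$ uniform on the unit sphere, $(t_1(z),\dots,t_m(z))$ is an ordered uniform sample. For a vector $(a_k)_{k\le m}$, write $[a_k]_p=(\frac1m\sum|a_k|^p)^{1/p}$, with the maximum when $p=\infty$.

Two independent uniform points are joined by an arc of length at most $\pi$ on the circle $z(s)=z\cos s+v\sin s$, where $(z,v)$ is a uniformly distributed orthonormal pair. For each $s$, the pair $(z(s),z'(s))$ has the law of $(z,v)$. Almost surely, every $t_k(z(s))$ stays in $(0,1)$. The chain rule and Minkowski's inequality give
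$$\|W_p(\lambda_m,\lambda_m')\|_r\le2\pi\,\big\|\,[\,Q_\lambda'(t_k(z))\,\langle P_kz,v\rangle\,]_p\,\big\|_r .$$

Multiply $v$ by an independent chi variable $\chi$ with $2m+1$ degrees of freedom. Since $\mathrm{Var}(\chi)\le1$, we have $\|\chi\|_r\ge\mathbb E\chi\ge\sqrt{2m}$. Given $z$, the vector $\chi v$ is standard Gaussian in $z^\perp$, so the variables $\langle P_kz,\chi v\rangle$ have covariances $\min(t_j,t_k)-t_jt_k$. They are thus distributed as $\beta(t_k)$, with $\beta$ independent of $z$. It follows that
$$\|W_p(\lambda_m,\lambda_m')\|_r\le\frac{2\pi}{\sqrt{2m}}\,\big\|\,[\,(Q_\lambda'\beta)(t_k)\,]_p\,\big\|_r .$$
For any fixed function $f$, Jensen's inequality and $r\le p$ give
$$\big\|\,[f(t_k)]_p\,\big\|_r\le|f|_p, \tag{4.1}$$
and this is clear for $p=\infty$. Apply (4.1) conditionally on $\beta$. □

*Proof of the upper-bound in Theorem 4.1.* Fix $\lambda$, and build all $\lambda_m$, together with $\mu_n$, from one uniform sequence. We have $\lambda_{2m}=\frac12(\lambda_m+\lambda_m')$, where $\lambda'_m$ is an independent copy of $\lambda_m$. Leaving half of the mass in place shows that $W_p(\lambda_m,\lambda_{2m})\le W_p(\lambda_m,\lambda_m')$.

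Almost surely $\lambda_m\to\lambda$ weakly, and $W_p$ is weakly lower semicontinuous. Summing over $m=2^in$, we get
$$\|W_p(\lambda_n,\lambda)\|_r\le\sum_{i\ge0}\pi\sqrt{\frac2{2^in}}\;G_{p,r}(\lambda)\le\frac{16}{\sqrt n}\,G_{p,r}(\lambda).$$
By (4.1) with $f=Q_\mu-Q_\lambda$, we also have $\|W_p(\mu_n,\lambda_n)\|_r\le W_p(\mu,\lambda)$. The triangle inequality completes the proof. □

### 4.3 The lower-bound

Put $W=W_p(\mu_n,\mu)$. We construct a non-decreasing Lipschitz function $\widetilde Q$ such that
$$|Q-\widetilde Q|_p+\frac1{\sqrt n}\,\big\|\,|\widetilde Q'\beta|_p\,\big\|_r\le C\,\|W\|_r . \tag{4.2}$$
It is obtained by smoothing $Q$ on dyadic intervals, at a scale chosen separately on each of them. Until the last step, $p$ is finite.

The functions $\min(Q-Q(\frac12),0)$ and $\max(Q-Q(\frac12),0)$ have increments no larger than those of $Q$. It suffices to treat each of them and add the approximants, together with the constant $Q(\frac12)$. By reflection, we may thus assume that $Q=0$ on $[\frac12,1)$. We may also assume $\|W\|_r>0$.

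*Step 1: decomposition.* Take $A$, $b$, $a_j=2^{-j}$, $N$, $\delta_j$, $L_j$ and $\Delta_j$ from Appendix B. Write $Q=Q_0+Q_1+\dots+Q_N$, where
$$Q_0(t)=Q(\min(t,a_{N+1}))-Q(a_{N+1}),\qquad Q_j(t)=Q\big(\max(a_{j+1},\min(t,a_j))\big)-Q(a_j).$$
The event $\{U_1^*\ge a_{N+1}\}$ has probability at least $e^{-2na_{N+1}}\ge e^{-2Ar}$, and on it $W\ge|Q_0|_p$. Hence
$$|Q_0|_p\le e^{2A}\|W\|_r . \tag{4.3}$$

For $1\le j\le N$ and integers $0\le x\le L_j$, set
$$D_{j,x}(t)=Q_j(t+x\delta_j)-Q_j(t),\qquad \omega_j(x)=|D_{j,x}|_p .$$
The function $D_{j,x}$ is non-negative, vanishes outside $\Delta_j$, and is at most $Q(t+x\delta_j)-Q(t)$ there. Also $\omega_j$ is non-decreasing, and each point lies in at most two of the intervals $\Delta_j$. With the events $E_j$ and the variables $\xi_j$ of Lemma B.1, it follows that
$$W\ge\max_j\mathbb 1_{E_j}\,\omega_j(\xi_j),\qquad 2W^p\ge\sum_j\mathbb 1_{E_j}\,\omega_j(\xi_j)^p . \tag{4.4}$$

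*Step 2: what $\|W\|_r$ controls.* Put $M=3e^{4b}\|W\|_r$ and $x_0=\lceil\sqrt r\,\rceil$. Then $x_0\le L_j$ and $x_0^2\le4r$. The first bound in (4.4) gives $\|W\|_r\ge\frac12e^{-4b}\omega_j(x_0)$, so
$$\omega_j(x_0)\le M\qquad\text{for all } j. \tag{4.5}$$

Next let $\eta_j=\min(\omega_j(\xi_j)/M,1)^p$ and $\Sigma=\sum_j\mathbb E\,\eta_j$. We claim that $\Sigma\le1$. Otherwise, $S=\sum_j\mathbb 1_{E_j}\eta_j$ satisfies
$$\mathbb E\,S\ge\frac\Sigma2,\qquad \mathbb E\,S^2\le\mathbb E\Big(\sum_j\eta_j\Big)^2\le\Sigma^2+\Sigma\le2\Sigma^2 .$$
The Paley–Zygmund inequality yields $\mathbb P\{S\ge\frac14\}\ge\frac1{32}$. On this event $W\ge M/8$ by (4.4). Thus $\mathbb E\,W\ge M/256$, contradicting the choice of $M$.

Consequently, for any integers $1\le y_j\le L_j$,
$$\sum_je^{-by_j^2}\min\big(\omega_j(y_j)/M,1\big)^p\le1 . \tag{4.6}$$

*Step 3: choice of the scales.* Let $x_*=\lceil\sqrt p\,\rceil$, and let $x_j$ be the largest integer in $[x_0,\min(L_j,x_*)]$ with $\omega_j(x_j)\le M$. It exists by (4.5). Since $x_j^2\le4p$, inequality (4.6) gives
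$$\Omega:=\Big(\sum_j\omega_j(x_j)^p\Big)^{1/p}\le e^{4b}M . \tag{4.7}$$

Let $\mathcal B=\{j:x_j<x_*\}$. For $j\in\mathcal B$, either $x_j=L_j$, or $x_j<L_j$ and $\omega_j(x_j+1)>M$. For indices of the first kind use $L_j^2\ge2^{N-j}$. For those of the second kind use (4.6) with $y_j=x_j+1\le2x_j$. We obtain
$$\sum_{j\in\mathcal B}e^{-4bx_j^2}\le2 . \tag{4.8}$$

*Step 4: smoothing.* Define
$$\widetilde Q(t)=\sum_{j=1}^N\int_0^1Q_j(t+sx_j\delta_j)\,ds .$$
This function is non-decreasing and Lipschitz. Its $j$-th term differs from $Q_j$ by at most $D_{j,x_j}$, and has derivative $D_{j,x_j}/(x_j\delta_j)$ a.e. By the overlap property of the $\Delta_j$,
$$|Q-\widetilde Q|_p\le|Q_0|_p+2\Omega. \tag{4.9}$$
Since $\sqrt n\,\delta_j=\sqrt{a_j}$, we have similarly
$$\frac{|\widetilde Q'\beta|_p}{\sqrt n}\le2\Big(\sum_j\Big(\frac{\omega_j(x_j)\,\zeta_j}{x_j}\Big)^p\Big)^{1/p},\qquad \zeta_j=\frac1{\sqrt{a_j}}\max_{t\le a_j}|\beta(t)| . \tag{4.10}$$
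Writing $\beta(t)=(1-t)B(\frac t{1-t})$ with a Brownian motion $B$ shows that $\mathbb P\{\zeta_j>y\}\le2e^{-y^2/4}$.

For $j\notin\mathcal B$ we have $x_j\ge\sqrt p$, hence $\|\zeta_j/x_j\|_p\le C$. These indices contribute at most $C\Omega$ to the $L^p$-norm of (4.10), and therefore to its $L^r$-norm.

The indices in $\mathcal B$ contribute at most $2\Omega\zeta$, where $\zeta=\max_{j\in\mathcal B}\zeta_j/x_j$. For $y^2\ge32b$, the bounds $x_j^2\ge r$ and (4.8) give
$$\mathbb P\{\zeta>y\}\le2\sum_{j\in\mathcal B}e^{-4bx_j^2}\,e^{-ry^2/8}\le4e^{-ry^2/8}.$$
Integrating the tail, we find $\|\zeta\|_r\le C$. Together with (4.3), (4.7) and (4.9), this proves (4.2).

*Step 5: the case $p=\infty$.* For fixed $\mu,n,r$, the approximant depends on $p$ only through the integers $x_j\le L_j$ chosen on the two halves of $(0,1)$. These take finitely many values. Hence one function $\widetilde Q$ satisfies (4.2) along a sequence $p\to\infty$. Since $W_p\le W_\infty$, monotone convergence gives (4.2) for $p=\infty$. Theorem 4.1 is proved. □

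## Appendices

## A Beta distributions and the sphere

Let $\kappa$ be uniform on $\{1,\dots,n\}$ and independent of the samples. The law of $(U_\kappa^*,V_\kappa^*)$ is the mean square beta distribution $B_n$ of [B-L, Section B.6]. Its density is
$$b_n(t,u)=n\sum_{k=0}^{n-1}\binom{n-1}k^2(tu)^k\big((1-t)(1-u)\big)^{n-1-k}.$$
We realize it as the image of a rotation-invariant law on pairs of points of the two-dimensional sphere.

Let $(z,v)$ be a uniformly distributed orthonormal pair in $\mathbb R^3$, and put
$$z(s)=z\cos s+v\sin s,\qquad \tau(s)=\frac{1-z_3(s)}2 .$$
Almost surely this great circle avoids the poles, so $\tau$ stays in a compact subset of $(0,1)$. Let $D\in[0,\pi]$ be independent of $(z,v)$, with $\mathbb P\{D>s\}=\cos^{2n}(s/2)$.

**Lemma A.1** (Spherical representation of $B_n$).

*a) The pair $(\tau(0),\tau(D))$ has law $B_n$.*

*b) For each fixed $s$, the pair $(\tau(s),\tau'(s))$ is distributed as $(U,\sqrt{U(1-U)}\cos\Theta)$, where $U$ and $\Theta$ are independent and uniform on $(0,1)$ and $(0,2\pi)$.*

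*Proof.* Let $\sigma$ be the uniform probability on the sphere. For fixed $x$, the variable $(1+\langle x,y\rangle)/2$ is uniform on $(0,1)$ under $\sigma(dy)$. On the other hand, $(1+\langle z,z(D)\rangle)/2=\cos^2(D/2)$ has density $nw^{n-1}$ on $(0,1)$. By rotation invariance, $(z,z(D))$ has density
$$n\Big(\frac{1+\langle x,y\rangle}2\Big)^{n-1}$$
with respect to $\sigma\otimes\sigma$.

Use the coordinates $x=(2\sqrt{t(1-t)}\,e^{i\phi},1-2t)$, in which $d\sigma=dt\,d\phi/2\pi$. If $y$ has coordinates $(u,\psi)$, then
$$\frac{1+\langle x,y\rangle}2=\Big|\sqrt{(1-t)(1-u)}+\sqrt{tu}\,e^{i(\phi-\psi)}\Big|^2 .$$
Raise this to the power $n-1$ and average over the angles. The binomial formula and Parseval's identity give $b_n(t,u)/n$, which proves a).

For b), the pair $(z(s),z'(s))$ has the law of $(z,v)$, so we may take $s=0$. The variable $\tau(0)$ is uniform. Given $z$, the vector $v$ is uniform on the unit circle of $z^\perp$. Thus $\tau'(0)=-v_3/2$ is distributed as
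$$\tfrac12\sqrt{1-z_3^2}\,\cos\Theta=\sqrt{\tau(0)(1-\tau(0))}\,\cos\Theta. \qquad □$$

## B Deviations of uniform order statistics

This appendix shows that, on each dyadic interval, the uniform quantile function is pushed upward by an independent variable with a Gaussian-type lower bound on its tail.

Fix $n$ and $r\ge1$, and put $A=10^6$, $b=32000$, $a_j=2^{-j}$ and $m_j=na_j$. Let $N\ge0$ be the number of indices $j\ge1$ with $m_j\ge Ar$. For $1\le j\le N$, define
$$\delta_j=\frac{\sqrt{m_j}}n,\qquad L_j=\Big\lfloor\frac{\sqrt{m_j}}{500}\Big\rfloor,\qquad \Delta_j=\Big[\frac{3a_j}8,\,a_j\Big].$$
These quantities satisfy
$$\delta_j\ge\frac1n,\qquad L_j\delta_j\le\frac{a_j}8,\qquad L_j\ge\lceil\sqrt r\,\rceil,\qquad L_j^2\ge\frac{m_j}A\ge2^{N-j}.$$

**Lemma B.1.** *There are events $E_j$ and random variables $\xi_j\in\{0,\dots,L_j\}$, $1\le j\le N$, with the following properties.*

*a) The $\xi_j$ are independent, and $\mathbb P\{\xi_j\ge x\}\ge e^{-bx^2}$ for $x=1,\dots,L_j$.*

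*b) For each $j$, the event $E_j$ is independent of $\xi_j$, and $\mathbb P(E_j)\ge\frac12$.*

*c) On $E_j\cap\{\xi_j\ge1\}$, we have $u_n(t)\ge t+\xi_j\delta_j$ for all $t\in\Delta_j$.*

*Proof.* Let $\psi(t)=-\log(1-t)$. By Rényi's representation [R],
$$n\,\psi(U_k^*)=\sum_{i\le k}w_ie_i,\qquad w_i=\frac n{n-i+1},$$
with independent standard exponential variables $e_i$. Only indices $i\le\lceil n/2\rceil$ will occur, and for them $1\le w_i\le2$.

The sets $S_j=\{i:m_j/8<i\le m_j/4\}$ are disjoint, and $m_j/16\le|S_j|\le m_j/4$. Put
$$T_j=\sum_{i\in S_j}w_i(e_i-1).$$
Let $\xi_j$ be the largest $x\in\{1,\dots,L_j\}$ with $T_j\ge10x\sqrt{m_j}$, and $\xi_j=0$ if there is none. Define
$$E_j=\Big\{\max_{k\le\lceil m_j\rceil}\Big|\sum_{i\le k,\ i\notin S_j}w_i(e_i-1)\Big|\le4\sqrt{m_j}\Big\}.$$
The independence claims hold by construction. The sums defining $E_j$ have variance at most $8m_j$, so b) follows from Kolmogorov's maximal inequality.

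For c), let $t\in\Delta_j$ and $k=\lceil nt\rceil$. Then $S_j\subset\{1,\dots,k\}$, and
$$\frac1n\sum_{i\le k}w_i\ge\psi\Big(\frac k{n+1}\Big)\ge\psi\Big(t-\frac1n\Big).$$
On $E_j\cap\{\xi_j\ge1\}$, the centered sum $\sum_{i\le k}w_i(e_i-1)$ is at least $6\xi_j\sqrt{m_j}$. Since $\psi'\le3$ on $[0,\frac23]$,
$$\psi(U_k^*)\ge\psi\Big(t-\frac1n\Big)+6\xi_j\delta_j\ge\psi(t+\xi_j\delta_j).$$

It remains to prove the tail bound in a). Put $\theta=250x/\sqrt{m_j}\le\frac12$, and let $\mathbb P'$ be the law under which the $e_i$, $i\in S_j$, are independent exponential variables with mean $1+\theta$. Under $\mathbb P'$, the sum $T_j$ has mean at least $15x\sqrt{m_j}$ and variance at most $9m_j/4$. Chebyshev's inequality gives $\mathbb P'\{\xi_j\ge x\}\ge\frac12$. Moreover,
$$\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2=(1-\theta^2)^{-|S_j|}\le e^{\theta^2m_j/2}=e^{31250x^2}.$$
By the Cauchy–Schwarz inequality, $\mathbb P\{\xi_j\ge x\}\ge\frac14e^{-31250x^2}\ge e^{-bx^2}$. □
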